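\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\M}{\mathcal{M}_k}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}

\title{Non-convergence of the maximum likelihood estimator for $k$-monotone densities under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimator of a $k$-monotone density converges under every sampling distribution on $(0,\infty)$ if and only if $k\le2$. For each $k\ge3$ we construct a distribution on the integers under which the estimator, although unique for every sample, almost surely has a whole segment of densities as its set of limit points.
\end{abstract}

\section{Introduction}

For a positive integer $k$, the class $\M$ of $k$-monotone densities on $(0,\infty)$ consists of the mixtures
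$$
f_G(x)=\int K_y(x)\,dG(y),\qquad K_y(x)=\frac{k(y-x)_+^{k-1}}{y^k},
$$
where $G$ is a probability measure on $(0,\infty)$. Let $P$ be any probability measure on $(0,\infty)$. We call $f\in\M$ a \emph{projection} of $P$, and write $f\in\Pi(P)$, if $f>0$ $P$-a.e.\ and
$$
\int\log(g/f)\,dP\in[-\infty,0]\qquad\text{for all }g\in\M .
$$
This is the usual Kullback--Leibler projection, defined so that no moment condition is needed. The MLE $\hat f_n$ is the projection of the empirical measure $\Pn$.

Seregin \cite{Ser} proved that the MLE is unique for every $k\ge2$ when the observations are distinct; the case $k=2$ is in \cite{GJW}. When $P$ has a density in $\M$, consistency and rates are given in \cite{BW} and \cite{GW}. We ask whether Seregin's theorem remains true for a distribution with infinitely many support points, and whether $\hat f_n$ has a limit when the model is wrong. For the two best understood shape constraints the answer is yes. The Grenander estimator ($k=1$) converges in $L_1$ almost surely under every $P$; see \cite[Corollary 2.4]{Sam}, and \cite{Jan} for limit laws. The log-concave projection is unique whenever it exists, and the log-concave MLE converges to it \cite{CS,DSS,BS}. General results do not settle the question for $\M$. Patilea \cite{Pat} treats convex models in a divergence that compares densities only on the support of $P$, and Royset and Wets \cite{RW} identify limit points of constrained MLEs as projections. Non-unique MLEs are known for special finite samples in multivariate mixture models \cite{PW,SGS}. We know of no earlier example of the behaviour in part (c) below for a classical shape constraint.

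We say that a closed set $S\subseteq(0,\infty)$ has an \emph{infinite run} if some open interval contains infinitely many points of $S$ and no accumulation point of $S$. The support of a distribution with finitely many atoms has no infinite run.

\begin{Thm}\label{main}
Let $k\ge2$ and let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ on $(0,\infty)$.
\begin{enumerate}
\item[(a)] The set $\Pi(P)$ is not empty, and almost surely the $L_1$ distance from $\hat f_n$ to $\Pi(P)$ tends to zero.
\item[(b)] If $k=2$, or if the support of $P$ has no infinite run, then $P$ has exactly one projection.
\item[(c)] For each $k\ge3$ there is a law $P$ on the positive integers, with an exponentially bounded tail, such that $\Pi(P)$ is a nondegenerate segment and almost surely every point of $\Pi(P)$ is an $L_1$ limit point of $(\hat f_n)$. No deterministic subsequence of $(\hat f_n)$ converges in probability in $L_1$.
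\item[(d)] For each $k\ge3$ there is $c>0$ such that, for all large $n$, some sample of $n+1$ positive integers satisfies $\|\hat f_{n+1}-\hat f_n\|_1\ge c$.
\end{enumerate}
\end{Thm}

Parts (c) and (d) are the main results. The mechanism can be seen explicitly for $k=3$ if we do not insist on integer values. Put
$$
y_j=j+\frac2{\sqrt3}\quad(j\ge0),\qquad x_0=\frac{y_0}3,\qquad x_j=y_j-\frac{3+\sqrt3}6\quad(j\ge1),
$$
and $\mu=\frac{\sqrt3}2\delta_{x_0}+\sum_{j\ge1}\delta_{x_j}$. On $[x_j,x_{j+1}]$ we have
$$
y^3-3\int(y-x)_+^2\,d\mu(x)=(y-y_j)^2\bigl(y-y_j+\sqrt3/2\bigr)\ge0 .
$$
With $\lambda=-(2+\sqrt3)(4-\sqrt{15})\approx-0.474$ and a suitable $s_0\approx1.02$, the spline
$$
s_0(y_0-x)_+^2+\sum_{j\ge1}\lambda^j(y_j-x)_+^2
$$
vanishes at every $x_j$. Normalize its even terms and its odd terms to densities $f^+$ and $f^-$. By Lemma~\ref{dual} below, both are projections of the law $f^+\mu=f^-\mu$, and their mixing measures have disjoint supports.

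The support of the law in (c) has bounded gaps, but it is specially chosen. We do not decide whether the same can happen for a law that charges every positive integer.

Part (a) is a compactness argument in the manner of Jewell \cite{Jew}. For $k\ge3$, part (b) adapts the zero counting of \cite{Ser}. For (c) and (d) we combine two classical ideas of spline theory: the correspondence between quadrature rules and monosplines (see \cite{MP}), and splines that vanish on an infinite sequence and decay exponentially in one direction (see \cite{Sch,dBS}).

\section{Proof}

Throughout, $k\ge2$ and $\Pol_m$ is the space of real polynomials of degree less than $m$. The first four lemmas give (a) and (b), and the last four build the example.

We begin with a form of Rolle's theorem that allows intervals of zeros. Let $g\in C^{k-2}[u,w]$ be piecewise polynomial with finitely many pieces. The multiplicity of a connected component of its zero set is the largest $m\le k-1$ such that $g,\dots,g^{(m-1)}$ vanish on it. Let $N(g)$ be the sum of these multiplicities.

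\begin{Lem}\label{rolle}
The zero set of $g^{(k-2)}$ has at least $N(g)-(k-2)$ components. In particular, if $g$ has $M$ knots in $(u,w)$, then $N(g)\le M+k-1$ when all pieces have degree less than $k$, and $N(g)\le2M+k$ when all pieces have degree exactly $k$.
\end{Lem}

\begin{proof}
Define $N_i$ for $g^{(i)}$ in the same way, with multiplicities capped at $k-1-i$. Let $i\le k-3$. A component of multiplicity $m\ge2$ for $g^{(i)}$ is a component of multiplicity $m-1$ for $g^{(i+1)}$. Between two consecutive components for $g^{(i)}$ there is a further component for $g^{(i+1)}$, on which $g^{(i)}$ is a nonzero constant. Hence $N_{i+1}\ge N_i-1$, which gives the first claim. In the two special cases $g^{(k-2)}$ is piecewise affine or piecewise quadratic, so each closed piece meets at most one or two components, respectively.
\end{proof}

The second lemma is the gradient characterization of Lindsay \cite{Lin}, written for a general $P$. For a measure $\mu$ on $(0,\infty)$ put
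$$
p_\mu(y)=y^k-k\int(y-x)_+^{k-1}\,d\mu(x),\qquad Z_\mu=\{y>0:p_\mu(y)=0\}.
$$
If $p_\mu\ge0$, then $\mu$ is finite on bounded sets and $p_\mu\in C^{k-2}[0,\infty)$.

\begin{Lem}\label{dual}
\begin{enumerate}
\item[(i)] Let $f\in\M$ be positive $P$-a.e.\ and let $\mu=P/f$. Then $f\in\Pi(P)$ if and only if $p_\mu\ge0$.
\item[(ii)] All projections of $P$ agree on its support, so they define the same $\mu$. Their mixing measures are carried by $Z_\mu$.
\item[(iii)] If $\mu$ is any measure with $p_\mu\ge0$ and $G$ is carried by $Z_\mu$, then $f_G\mu$ is a probability measure and $f_G\in\Pi(f_G\mu)$.
\end{enumerate}
\end{Lem}

\begin{proof}
By Tonelli's theorem,
\begin{equation}\label{ton}
\int f_G\,d\mu=1-\int y^{-k}p_\mu(y)\,dG(y).
\end{equation}
Thus in (i) the condition $p_\mu\ge0$ says that $\int(g/f)\,dP\le1$ for all $g\in\M$. It is sufficient because $\log t\le t-1$. Conversely, let $f\in\Pi(P)$ and $0<t\le1/2$. The functions $t^{-1}\log\{1+t(g/f-1)\}$ have nonpositive $P$-integrals, are bounded below by $-2\log2$, and increase to $g/f-1$ as $t\downarrow0$. Monotone convergence gives necessity.

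If $f_1,f_2\in\Pi(P)$, then $\int(f_1/f_2+f_2/f_1)\,dP\le2$. So $f_1=f_2$ $P$-a.e., and by continuity on the whole support. The last claim of (ii) follows from \eqref{ton}, whose left side equals $1$ for a projection. In (iii), the total mass is $1$ by \eqref{ton}, and (i) applies because $(f_G\mu)/f_G\le\mu$.
\end{proof}

Next comes uniqueness. It applies in particular to empirical measures with ties.

\begin{Lem}\label{unique}
If $k=2$, or if the support $S$ of $P$ has no infinite run, then $P$ has at most one projection.
\end{Lem}

\begin{proof}
Let $q$ be the difference of two projections, and write $p=p_\mu$ and $Z=Z_\mu$. Then $q\in C^{k-2}(0,\infty)$ and $q(x)\to0$ as $x\to\infty$. By Lemma~\ref{dual}, $q$ vanishes on $S$ and to the right of $\sup Z$, and it is a polynomial of degree less than $k$ on every interval disjoint from $Z$.

Let $k=2$. At $z\in Z$ we have $p'(z-)\le0\le p'(z+)$, while $p'$ can only jump downwards. Both derivatives therefore vanish, and together with $p(z)=0$ this gives
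$$
\mu\{z\}=0,\qquad\mu(0,z)=z,\qquad\int_{(0,z)}x\,d\mu(x)=z^2/2 .
$$
Hence for $u<w$ in $Z\cup\{0\}$, the restriction of $\mu$ to $(u,w)$ has mass $w-u$ and barycentre $(u+w)/2$. In particular $q$ has a zero between any two points of $Z$, so it vanishes at every positive accumulation point of $Z$. If $u$ and $w$ are neighbours, then $q$ is affine between them, and $\int_{(u,w)}q\,d\mu=0$ gives $q(u+)=-q(w)$.

Suppose that $q(z)\ne0$ for some $z\in Z$. Then $z$ is isolated in $Z$ and is not its maximum, so it has a successor, at which $|q|$ takes the same value. Repeating this gives an increasing sequence in $Z$ on which $|q|$ is a positive constant. Its limit is $\infty$ or an accumulation point of $Z$, and both are impossible. So $q=0$ on $Z$, and then also on all complementary intervals.

Now let $k\ge3$. Every point of $Z$ is at least a double zero of $p$. By Rolle's theorem, $q,\dots,q^{(k-2)}$ vanish on the set $S'$ of accumulation points of $S$ in $(0,\infty)$. Let $(a,b)$ be a component of $(0,\infty)\setminus S'$. It contains finitely many points of $S$, so $p$ has finitely many pieces there, all of degree exactly $k$. Thus $Z\cap(a,b)$ is finite and $q$ also has finitely many pieces there. Unless $b\in Z$, the last piece of $q$ is zero. This is clear for $b=\infty$, and for finite $b\notin Z$ that piece extends across $b$ and has infinitely many zeros.

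Suppose that $q\not\equiv0$ on $(a,b)$. Let $[u,w]\subseteq[a,b]$ be a maximal union of adjacent pieces on none of which $q$ vanishes identically. Then $w\in Z$, and $q$ has a zero of multiplicity $k-1$ at $w$, and also at $u$ unless $u=0$. Put $M=\#(S\cap(u,w))$ and $\nu=\#(Z\cap(u,w])$. On $[u,w]$, Lemma~\ref{rolle} gives
$$
N(p)\le2M+k,\qquad N(q)\le\nu+k-2 .
$$
If $u>0$, then $N(q)\ge M+2(k-1)$. So $\nu\ge M+k$ and $N(p)\ge2M+2k$, a contradiction. If $u=0$, then $N(q)\ge M+k-1$, so $\nu\ge M+1$. Since $p(y)=y^k$ near $0$, we get $N(p)\ge k-1+2\nu>2M+k$, again a contradiction.
\end{proof}

\begin{Lem}\label{cluster}
The MLE exists for every sample. Almost surely, every subsequence of $(\hat f_n)$ has a further subsequence converging in $L_1$ to a member of $\Pi(P)$.
\end{Lem}

\begin{proof}
Put $K_0=K_\infty=0$. For $x>0$ the map $y\mapsto K_y(x)$ is continuous on $[0,\infty]$. The likelihood therefore attains its maximum over probability measures on $[0,\infty]$. A maximizer does not charge $\{0,\infty\}$, since removing that mass and renormalizing would increase the likelihood.

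Work on the almost sure event that $\Pn\to P$ weakly. From any subsequence extract one along which the mixing measures converge weakly on $[0,\infty]$ to some $G$, and put $f=\int K_y\,dG(y)$. Then $\hat f_n\to f$ pointwise. The convergence is locally uniform on $(0,\infty)$, because the functions are monotone and $f$ is continuous. By Lemma~\ref{dual}(i),
$$
\int\frac{K_y}{\hat f_n+\varepsilon}\,d\Pn\le1\qquad(y,\varepsilon>0).
$$
Letting $n\to\infty$ and then $\varepsilon\downarrow0$, we obtain $\int_{(0,y)}(K_y/f)\,dP\le1$ for all $y$. Hence $f>0$ $P$-a.e., and integration with respect to $G$ gives $1\le G((0,\infty))$. So $f\in\M$, and $f\in\Pi(P)$ by Lemma~\ref{dual}(i). Scheff\'e's lemma gives convergence in $L_1$.
\end{proof}

This proves (a) and (b). From now on
$$
k\ge3,\qquad r=\lfloor k/2\rfloor,\qquad d=k-r\ge2 .
$$
We use two classical rules for a finite positive measure whose support is $[0,L]$; see \cite[Section 1.4]{Gau}. The Gauss rule has $r$ interior nodes and is exact on $\Pol_{2r}$. The Radau rule has $r$ interior nodes and the node $0$, and is exact on $\Pol_{2r+1}$. Both have positive weights. The next lemma supplies the building block of the example, together with the expansion property on which everything else depends.

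\begin{Lem}\label{quad}
There are $L>0$ and $\gamma\ge0$, with $\gamma>0$ exactly when $k$ is odd, nodes $0<\zeta_1<\dots<\zeta_r<1$ and $0<\zeta'_1<\dots<\zeta'_r<L$, and positive weights $v_l,v_l'$ such that for all $g\in\Pol_k$
\begin{align}
\int_0^1g+\gamma g(1)&=\gamma g(0)+\sum_{l=1}^rv_lg(\zeta_l),\label{rule1}\\
\int_0^Lg&=\gamma g(0)+\sum_{l=1}^rv'_lg(\zeta'_l).\label{rule0}
\end{align}
Moreover, put
$$
\omega(u)=\prod_{l=1}^r(\zeta_l-u),\qquad\varphi(u)=(-1)^r\frac{\omega(1+u)}{\omega(u)}=\sum_{a\ge0}\varphi_au^a,
$$
and let $T_{ab}$ be the coefficient of $u^a$ in $\varphi(u)(1+u)^b$. Then the matrix $T=(T_{ab})_{0\le a,b<d}$ has positive entries and spectral radius greater than $1$.
\end{Lem}

\begin{proof}
For even $k$ take $\gamma=0$, $L=1$ and the Gauss rule for Lebesgue measure. For odd $k$ consider the Radau rule for $du+\gamma\delta_1$ on $[0,1]$. Applying it to squares shows that its weight at $0$ is
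$$
\psi(\gamma)=\min\Bigl\{\int_0^1g^2+\gamma g(1)^2:\ g\in\Pol_{r+1},\ g(0)=1\Bigr\}.
$$
The function $\psi$ is continuous and positive on $[0,\infty)$, and the choice $g=1-u$ shows that it is bounded. So it has a fixed point $\gamma>0$, which gives \eqref{rule1}. The Radau rule for $du$ on $[0,L]$ has weight $L\psi(0)$ at $0$, so $L=\gamma/\psi(0)$ gives \eqref{rule0}.

Since
$$
\varphi(u)=\prod_{l=1}^r\Bigl(\frac{1-\zeta_l}{\zeta_l}+\frac u{\zeta_l^2}+\frac{u^2}{\zeta_l^3}+\cdots\Bigr),
$$
all $\varphi_a$ and all $T_{ab}$ are positive, and $\operatorname{tr}T\ge d\varphi_0+\varphi_{d-1}$. It suffices to show that $\operatorname{tr}T>d$.

For even $k$ the nodes are symmetric about $1/2$. So $\varphi_0=1$ and we are done.

For $k=3$, applying \eqref{rule1} to $1$ and to $u(1-u)$ gives $v_1=1$ and $\zeta_1(1-\zeta_1)=1/6$. Hence $\zeta_1<4/5$ and $\operatorname{tr}T>1/2+25/16>2$.

For odd $k\ge5$, apply \eqref{rule1} to $u(1-u)\omega(u)g(u)$ with $g\in\Pol_{r-1}$. This shows that $\omega$ is orthogonal to $\Pol_{r-1}$ for the weight $u(1-u)$ on $[0,1]$. So $(-1)^r\omega=O_r+\beta O_{r-1}$ for some $\beta$, where $O_m$ are the monic orthogonal polynomials for this weight. Let $z_1<\dots<z_{r-1}$ be the zeros of $O_{r-1}$. By interlacing, $(-1)^r\omega(z_l)=O_r(z_l)$ has sign $(-1)^{r-l}$, and therefore $\zeta_l<z_l$ for $l<r$. The $z_l$ have mean $1/2$ by symmetry, so $\prod_l\zeta_l<\prod_lz_l\le2^{1-r}$. Thus
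$$
\varphi_{d-1}=\varphi_r\ge\prod_l\zeta_l^{-2}>4^{r-1}\ge r+1=d .
$$
\end{proof}

We now place slightly perturbed copies of these rules side by side, with all nodes on one lattice. Each copy corrects the rounding error of the previous one.

\begin{Lem}\label{constr}
For every sufficiently small $\tau>0$ there are $h>0$, numbers $0=t_{-1}<t_0<t_1<\cdots$ and, for $j\ge0$ and $1\le l\le r$, weights $v_{jl}$ and points
$$
x_{jl}=t_j-\zeta_{jl}\in h\mathbb Z,\qquad y_{jl}=t_j+\eta_{jl}
$$
with the following properties.
\begin{enumerate}
\item[(i)] The numbers $t_j-t_{j-1}$, $\zeta_{jl}$, $v_{jl}$ are within $\tau$ of $1,\zeta_l,v_l$ for $j\ge1$, and of $L,\zeta_l',v_l'$ for $j=0$. Also $0<\eta_{j1}<\dots<\eta_{jr}<\tau$, with differences bounded below uniformly in $j$.
\item[(ii)] The measure $\mu=\sum_{j,l}v_{jl}\delta_{x_{jl}}$ satisfies $p_\mu\ge0$ and $Z_\mu=\{y_{jl}\}$.
\end{enumerate}
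\end{Lem}

We call $\{x_{jl}\}_l$ the $j$th \emph{block} of nodes and $\{y_{jl}\}_l$ the $j$th \emph{cluster} of knots. For small $\tau$, property (i) makes all weights and nodes positive. From left to right we then meet block $0$, cluster $0$, block $1$, cluster $1$, and so on.

\begin{proof}
For monic polynomials $A,B$ of degree $k$, consider the identity
\begin{equation}\label{step}
A(y+\ell)-B(y)=k\sum_{l=1}^rw_l(y+z_l)^{k-1},
\end{equation}
which amounts to $k$ equations. Put $\pi_*(y)=y^k+k\gamma y^{k-1}$. Applying \eqref{rule1} and \eqref{rule0} to $g(u)=k(y+u)^{k-1}$ gives two solutions,
$$
(A,B,\ell,z,w)=(\pi_*,\pi_*,1,\zeta,v)\quad\text{and}\quad(y^k,\pi_*,L,\zeta',v').
$$

\emph{Step 1: prescribing $B$.} Near either solution, \eqref{step} determines $(\ell,z,w)$ as a continuous function of $(A,B)$, where $\ell$ is held fixed if $k$ is even. By the implicit function theorem it suffices to check the linear independence of the polynomials $(y+z_l)^{k-1}$ and $(y+z_l)^{k-2}$, together with $A'(y+\ell)$ if $k$ is odd. Identify a linear functional $\Lambda$ on $\Pol_k$ with the polynomial $y\mapsto\Lambda[(y+\cdot)^{k-1}]$. This is a linear bijection. Up to constant factors, our polynomials correspond to the functionals $g(z_l)$, $g'(z_l)$, and either $g(1)+\gamma g'(1)$ or $g(L)$. The first $2r$ are independent by Hermite interpolation. For odd $k$ they vanish on $\prod_l(u-z_l)^2\in\Pol_k$, on which the last one is positive.

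\emph{Step 2: prescribing the nodes.} Call a polynomial \emph{good} if it has the form
$$
(y+c)^{k-2r}\prod_{l=1}^r(y-\eta_l)^2,\qquad c>0,\quad0<\eta_1<\dots<\eta_r<\tau .
$$
There are $d$ parameters, since $c$ occurs only for odd $k$. Good polynomials come arbitrarily close to $\pi_*$. Fix a good $\pi$ so close that Step 1 applies near $(A,B)=(\pi,\pi)$ and near $(y^k,\pi)$, with $(\ell,z,w)$ within $\tau/2$ of the original values.

Near these two new solutions, \eqref{step} also determines $w$ and the parameters of a good $B$ as continuous functions of $(A,\ell,z)$. Indeed, the derivatives of $B$ with respect to its $d$ parameters are independent, so they span the subspace of $\Pol_k$ that vanishes at $\eta_1,\dots,\eta_r$. The polynomials $(y+z_l)^{k-1}$ span a complement of this subspace, because $\det\bigl((\eta_m+z_l)^{k-1}\bigr)_{m,l}\ne0$. To see this, expand by the binomial theorem and the Cauchy--Binet formula: the terms are products of generalized Vandermonde determinants, all of the same strict sign.

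\emph{Step 3: rounding.} Let $U$ be a small closed ball around $\pi$ among monic polynomials of degree $k$. For $A\in U\cup\{y^k\}$, let $\ell(A)$ and $z(A)$ be given by Step 1 with $B=\pi$. If $U$ is small enough, Step 2 applies near $(A,\ell(A),z(A))$, and at that point it returns $B=\pi$ by local uniqueness. By uniform continuity there is $h>0$ such that, whenever $\max_l|z_l-z_l(A)|\le h$, Step 2 applied to $(A,\ell(A),z)$ returns a good $B\in U$. We may also require that its parameters are as close as we like to those of $\pi$, and that $(\ell,z,w)$ is within $\tau$ of the original values.

Start with $\pi_{-1}(y)=y^k$. Given $\pi_{j-1}$, put $t_j=t_{j-1}+\ell(\pi_{j-1})$, and choose $\zeta_{jl}$ within $h$ of $z_l(\pi_{j-1})$ so that $t_j-\zeta_{jl}\in h\mathbb Z$. Step 2 gives weights $v_{jl}$ and a good $\pi_j\in U$ with double zeros $\eta_{jl}$. Property (i) holds, and
$$
\pi_{j-1}(y-t_{j-1})-\pi_j(y-t_j)=k\sum_lv_{jl}(y-x_{jl})^{k-1}.
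$$
Thus $p_\mu(y)=\pi_j(y-t_j)$ between blocks $j$ and $j+1$. In particular, each $y_{jl}$ is a double zero and a strict local minimum of $p_\mu$.

It remains to exclude other zeros. Consider the interval from $0$ to the leftmost node of block $j+1$. Here $p_\mu$ has $M=r(j+1)$ interior knots. The function $p_\mu^{(k-2)}$ has one zero on the first piece and at most two on each other piece, so Lemma~\ref{rolle} gives $N(p_\mu)\le2M+k-1$. The origin and the points $y_{il}$ with $i\le j$ already contribute this amount. This proves (ii).
\end{proof}

The following lemma shows that interpolation at these nodes, by splines with these knots, is exponentially unstable from right to left. For an array $s=(s_{jl})$ write
$$
F_s(x)=\sum_{j,l}s_{jl}(y_{jl}-x)_+^{k-1}.
$$
Once $\tau$ is fixed, $c$ and $C$ denote positive constants that may depend on the construction but not on any index.

\begin{Lem}\label{lin}
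If $\tau$ is small enough, there are $\kappa\in(0,1)$ and positive numbers $\rho_j$ with
\begin{equation}\label{rho}
\rho_j\le C\rho_{j+1},\qquad\rho_j\le C\kappa^{j-i}\rho_i\quad(i\le j),
\end{equation}
for which the following hold.
\begin{enumerate}
\item[(i)] The arrays $s$ with $s_{jl}=O(\rho_j)$ such that $F_s$ vanishes at all nodes form a space of dimension one.
\item[(ii)] For any $J$ and any numbers $e_{im}$, $i\le J$, there is an array $s$, zero for $j>J$, such that $F_s(x_{im})=e_{im}$ for $i\le J$ and
$$
|s_{jl}|\le C\rho_j\sum_{i,m}|e_{im}|/\rho_i .
$$
\item[(iii)] For each $J\ge2$, if $e$ is the indicator of a suitable node of block $J$, the spline in (ii) satisfies $\|F_s\|_1\ge c/\rho_J$.
\end{enumerate}
\end{Lem}

\begin{proof}
Put $\omega_j(u)=\prod_l(\zeta_{jl}-u)$, and consider the subspaces
$$
V_j=\omega_j\Pol_d,\qquad W_j=\operatorname{span}\{(u+\eta_{jl})^{k-1}:1\le l\le r\}
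$$
of $\Pol_k$. Taking divided differences in $\eta$ shows that, as $\tau\to0$, $W_j$ tends to $u^d\Pol_r$ uniformly in $j$. This limit is complementary to the limit of $V_j$, because no $\zeta_l$ or $\zeta_l'$ is zero. So for small $\tau$ we have $\Pol_k=V_j\oplus W_j$, and the projections $E_j$ onto $V_j$ along $W_j$ are uniformly bounded. Define
$$
H_jg=E_j\bigl[g(\cdot+t_{j+1}-t_j)\bigr],\qquad g\in\Pol_k .
$$

For an exponentially decreasing array $s$, put $g_j(u)=\sum_{i\ge j}\sum_ls_{il}(y_{il}-t_j+u)^{k-1}$. Then $F_s(t_j-u)=g_j(u)$ on the polynomial piece of $F_s$ that contains block $j$, and
\begin{equation}\label{jump}
g_j(u)-g_{j+1}(u+t_{j+1}-t_j)=\sum_ls_{jl}(u+\eta_{jl})^{k-1}.
\end{equation}
Hence $F_s$ vanishes on block $j$ if and only if $g_j\in V_j$, that is, if and only if $g_j=H_jg_{j+1}$. Conversely, let $(g_j)$ be an exponentially decreasing sequence in $\Pol_k$ for which the left side of \eqref{jump} always lies in $W_j$. By telescoping, it comes from the array defined by \eqref{jump}. Since the $\eta_{jl}$ are uniformly separated, $|s_{jl}|\le C(\|g_j\|+\|g_{j+1}\|)$.

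Identify $\omega_jR\in V_j$ with the coefficient vector of $R\in\Pol_d$. For $j\ge1$ write $(-1)^rT_j$ for the matrix of $H_j:V_{j+1}\to V_j$. In the limit $\tau\to0$, this map sends $R$ to the polynomial $\tilde R\in\Pol_d$ with
$$
\omega(u)\tilde R(u)\equiv\omega(1+u)R(1+u)\pmod{u^d}.
$$
So $T_j\to T$ uniformly in $j$. Likewise $H_j[(u+\eta_{j+1,1})^{k-1}]$ tends to the vector of the first $d$ Taylor coefficients of $(1+u)^{k-1}/\omega(u)$, which are positive. Let $\xi$ be the positive Perron eigenvector of $T$. By Lemma~\ref{quad} we can fix $\tau$ and $\kappa<1$ so that $T_j\xi\ge\xi/\kappa$ coordinatewise for all $j\ge1$, and so that all entries of these matrices and vectors lie in one compact subset of $(0,\infty)$.

There are positive vectors $R_j$, $j\ge1$, with $R_j=T_jR_{j+1}$. To obtain them, divide the vectors $T_j\cdots T_J\xi$ by $\|T_1\cdots T_J\xi\|$ and let $J\to\infty$ along a diagonal subsequence. Put $\rho_j=\|R_j\|$ and $\rho_0=\rho_1$. By the bounds on the entries of $T_j$, all coordinates of $R_j$ and of $R_{j+1}$ lie between $c\rho_j$ and $C\rho_j$. In particular $R_j\ge c\rho_j\xi$, so $R_i\ge c\rho_j\kappa^{i-j}\xi$ for $1\le i\le j$. This gives \eqref{rho}. Any vector $z$ satisfies $|z|\le C\|z\|R_i/\rho_i$ coordinatewise, so
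\begin{equation}\label{prod}
\|T_j\cdots T_{i-1}z\|\le C\|z\|\rho_j/\rho_i\qquad(1\le j\le i).
\end{equation}
In the same way, if all coordinates of $z$ are at least $1$, the left side of \eqref{prod} is at least $c\rho_j/\rho_i$.

For (i), a nonzero solution is given by $g_j=(-1)^{rj}\omega_jR_j$ for $j\ge1$ and $g_0=H_0g_1$. Any solution has this form with vectors $R_j'$ satisfying $R'_j=T_jR'_{j+1}$, and $R_j'=O(\rho_j)$ by \eqref{rho}. The vectors of coordinatewise ratios $R'_j/R_j$ are uniformly bounded. The $j$th of them is obtained from the $(j+1)$st by applying the stochastic matrix with entries $(T_j)_{ab}(R_{j+1})_b/(R_j)_a\ge c$. Such a matrix contracts the difference between the largest and smallest coordinates by a fixed factor. That difference is therefore zero for every $j$, and $(R_j')$ is a multiple of $(R_j)$.

For (ii), by linearity we may suppose that $e$ is supported on one block $i$. Put $g_j=0$ for $j>i$. Let $g_i$ be the element of $W_i$ with $g_i(\zeta_{im})=e_{im}$, obtained by applying $I-E_i$ to the Lagrange interpolant. Put $g_j=H_jg_{j+1}$ for $j<i$. The required bound follows from \eqref{rho} and \eqref{prod}.

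For (iii), run this construction with $i=J$ and $g_J=(u+\eta_{J1})^{k-1}$. The coordinates of $g_{J-1}$ are at least $c$, so $\|g_1\|\ge c/\rho_J$. Integrating between clusters $0$ and $1$ gives $\|F_s\|_1\ge c/\rho_J$. The data here are a combination, with bounded coefficients, of the indicators of the $r$ nodes of block $J$. So one of those indicators satisfies the same bound with a smaller $c$.
\end{proof}

We can now define the law. Put $a_{jl}=\alpha\rho_j$, with $\alpha>0$ chosen so that $F_a$ is a density, and let
$$
P=F_a\,\mu .
$$
By Lemma~\ref{dual}(iii), $P$ is a probability measure and $F_a\in\Pi(P)$. From \eqref{rho} we get, for any node $x$ of block $i$,
\begin{equation}\label{tail}
\sum_{j\ge m}\sum_l\rho_j(y_{jl}-x)^{k-1}\le C\rho_m(m-i+1)^{k-1}\qquad(m\ge i).
\end{equation}
In particular $c\rho_i\le P\{x\}\le C\rho_i$, so the tail of $P$ is exponentially bounded. Since $p_\mu(y_{jl})=0$, we also have
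\begin{equation}\label{exact}
\int_0^\infty F_b\,dx=\int F_b\,d\mu\qquad\text{whenever }b_{jl}=O(\rho_j).
\end{equation}
The last lemma shows that the sample never settles on one projection.

\begin{Lem}\label{prob}
The set $\Pi(P)$ is a nondegenerate closed segment. For every $f\in\Pi(P)$ and $\varepsilon>0$,
$$
\liminf_{n\to\infty}P^n\bigl(\|\hat f_n-f\|_1<\varepsilon\bigr)>0 .
$$
\end{Lem}

\begin{proof}
Let $s^*$ span the space in Lemma~\ref{lin}(i). By Lemma~\ref{dual}(ii), every projection has the form $F_b$ with $b\ge0$ and $F_b=F_a$ at all nodes. Evaluating on block $j$ gives $b_{jl}\le C\rho_j$, so $b=a+ts^*$ for some $t$. Conversely, if $a+ts^*\ge0$, then $F_{a+ts^*}\in\Pi(P)$ by \eqref{exact} and Lemma~\ref{dual}(iii). These $t$ form a closed interval with $0$ in its interior. The interval is bounded, since $F_{s^*}(x_{01})=0$ forces $s^*$ to take both signs.

For the second claim it suffices to treat $f=F_b$ in the relative interior of the segment. Then $c\rho_j\le b_{jl}\le C\rho_j$. Constants below may depend on $b$, but not on $n$ or on the large number $M$ chosen later. Let $J$ be the largest index with $n\rho_J\ge M$. Then $J\to\infty$ with $n$, and $M\le n\rho_J\le CM$. Let $b^J$ be $b$ with the entries $j>J$ set to zero, and put
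$$
m_J=\int_0^\infty F_{b^J}\,dx,\qquad f_J=F_{b^J}/m_J,\qquad Q_J=f_J\,\mu .
$$
Then $m_J\uparrow1$ and $f_J\to f$ in $L_1$, and $Q_J$ is a probability measure on blocks $0,\dots,J$.

First draw the sample from $Q_J$. Let $s$ be given by Lemma~\ref{lin}(ii) for the data $e_{im}=(\Pn-Q_J)\{x_{im}\}/v_{im}$. Since $Q_J\{x_{im}\}\le C\rho_i$,
$$
\mathbb E\sum_{i,m}\frac{|e_{im}|}{\rho_i}\le C\sum_{i\le J}(n\rho_i)^{-1/2}\le CM^{-1/2}.
$$
By Markov's inequality there is an event $\Omega_n$ with $Q_J^n(\Omega_n)\ge1/2$ on which all observations lie in blocks $0,\dots,J$ and $|s_{jl}|\le CM^{-1/2}\rho_j$ for all $j,l$. Fix $M$ so large that on $\Omega_n$
\begin{equation}\label{pos}
b_{jl}/m_J+s_{jl}\ge b_{jl}/2\quad(j\le J),\qquad\|F_s\|_1<\varepsilon/2 .
\end{equation}
On this event $f_J+F_s$ has nonnegative coefficients and $(f_J+F_s)\mu=\Pn$. By \eqref{exact} it is a density, and by Lemmas~\ref{dual}(iii) and \ref{unique} it equals $\hat f_n$. So $\|\hat f_n-f\|_1<\varepsilon$ on $\Omega_n$ for large $n$.

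Now we change the measure. We have $dQ_J/dP=(1-\theta)/m_J$, where $\theta=1-F_{b^J}/F_b$. By \eqref{tail}, $0\le\theta\le C(\rho_J/\rho_i)(J-i+2)^{k-1}$ on block $i\le J$, while $\theta=1$ on later blocks. By \eqref{rho},
$$
\int\theta^2\,dP\le C\rho_J\sum_{i\le J}\kappa^{J-i}(J-i+2)^{2k-2}+C\rho_J\le C\rho_J .
$$
Therefore
$$
\int\Bigl(\frac{dQ_J}{dP}\Bigr)^2dP=1+\frac{\operatorname{Var}_P\theta}{m_J^2}\le1+\frac{CM}n .
$$
The Cauchy--Schwarz inequality gives $1/4\le Q_J^n(\Omega_n)^2\le e^{CM}P^n(\Omega_n)$, as required.
\end{proof}

To finish (c), fix a deterministic subsequence, $f\in\Pi(P)$ and $\varepsilon>0$. By Lemma~\ref{prob}, the event that $\|\hat f_n-f\|_1<\varepsilon$ infinitely often along the subsequence has positive probability. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt--Savage zero--one law. Let $f$ range over a countable dense subset of $\Pi(P)$ and $\varepsilon$ over the positive rationals. Then almost surely every projection is a limit point of the subsequence, and by (a) there are no other limit points. A subsequence converging in probability would have a further subsequence converging almost surely, which is now impossible. Finally, the model is scale invariant, so dividing all nodes by $h$ puts $P$ on the positive integers.

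For (d), take $b=a$ in the last proof and a sample in $\Omega_n$. Let $X_{n+1}$ be the node $x$ given by Lemma~\ref{lin}(iii), and let $F$ be the corresponding spline divided by $\mu\{x\}$, so that $F\mu=\delta_x$. The coefficients of $F$ vanish for $j>J$ and are otherwise at most $C\rho_j/\rho_J\le Cn\rho_j/M$ in absolute value. For $M$ large, \eqref{pos} shows that $(n\hat f_n+F)/(n+1)$ has nonnegative coefficients. Its product with $\mu$ is $\mathbb P_{n+1}$, so as before it equals $\hat f_{n+1}$. Hence
$$
\|\hat f_{n+1}-\hat f_n\|_1\ge\frac{\|F\|_1-1}{n+1}\ge\frac{cn/M-1}{n+1},
$$
which is bounded away from zero for large $n$. Rescaling by $1/h$ preserves $L_1$ distances between densities, and Theorem~\ref{main} is proved.

\end{document}
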